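# Waterfilling Without Buckets: Budget Sharing for Analysts with Non-Identical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Waterfilling Mechanism of Pujol, Wu, Fain and Machanavajjhala lets analysts share a differential privacy budget without harming one another. It pools the budgets of parallel queries, so that any number of queries spanning one dimension cost as much as one query. An arbitrarily small perturbation of the queries destroys this pooling and can multiply the error of each of $k$ analysts by $k$.

We ask whether every set of queries spanning $r$ dimensions can be made to cost as much as $r$ queries, with the same guarantees to analysts. It can, by conditioning the Laplace noise on all linear relations among the queries. The resulting mechanism is never worse than Waterfilling, for any analyst and any convex loss. Our main theorem determines every analyst's error on every instance up to an absolute constant. The noise covariance lies between $M^{-1}$ and $\frac{9\pi}{8}M^{-1}$, where $M$ is the $\ell_1$ Lewis matrix of the pooled strategy.

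## 1 Introduction

A statistical agency usually serves many analysts with one privacy budget. Each analyst wants an assurance that a joint release will serve her at least as well as her own share would have. Pujol, Wu, Fain and Machanavajjhala [17] formalized such assurances as the Sharing Incentive, Non-Interference and Adaptivity. Their Waterfilling Mechanism satisfies all three. It selects a strategy for each analyst, places parallel strategy queries in a common bucket, and measures each bucket once.

Buckets matter because the variance of Laplace noise is inversely proportional to the square of the budget. If $k$ analysts measure the same query separately and average the answers, the variance falls by a factor $k$. If they pool their budgets first, it falls by $k^2$.

### 1.1 The problem of non-identical queries

Analysts often ask related queries that are not identical, such as different age ranges or totals with slightly different weights. The curator then has three options from [17]:

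- (a) merge only parallel queries, which may leave nothing to merge;
- (b) merge queries whose cosine similarity is at least $1-\tau$, which forfeits the guarantees;
- (c) optimize one strategy for the combined workload, which violates Non-Interference.

Being parallel is only the simplest linear dependence among queries. We ask: *can budgets be pooled across all linear dependencies at once, and how much does each analyst then gain?*

### 1.2 Contributions

- We define **Full Pooling**, which extends the guarantee of a bucket to subspaces of every dimension. Waterfilling fails it in dimension two.
- We show that **Conditioned Waterfilling** satisfies Full Pooling and the three earlier desiderata, with no tolerance parameter. It dominates Waterfilling, and its guarantees to analysts extend to all convex losses and to tail probabilities (Theorems 1 and 2). This part applies a known correlation argument for Gaussian mixtures [18].
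- Our main result is a two-sided error formula with constants independent of the domain, the workloads and the number of analysts (Theorem 3). In geometric terms, the inertia ellipsoid of any central section of a cross-polytope agrees with its Lewis ellipsoid up to scaling and a factor $1.88$.
- We show that the gain over Waterfilling can be of order $k$ for all analysts at once. Among mechanisms that protect every pair of databases as well as independent answering does, at most a constant factor remains to be gained on average (Theorem 4).

## 2 Background

**Queries and privacy.** A database is a vector of counts $x\in\mathbb R^n$, and neighbors differ by $\pm e_j$. A mechanism is $\epsilon$-differentially private if the probability of any event changes by a factor of at most $e^\epsilon$ between neighbors. A workload is a matrix $W$ whose rows are queries. The sensitivity $\|A\|_1$ of a matrix is its largest column $\ell_1$ norm.

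**The Matrix Mechanism** [12] measures $Ax+\xi$, where $\xi$ has independent standard Laplace coordinates, and reconstructs by least squares. It is $\|A\|_1$-differentially private. If the rows of $W$ lie in the row space of $A$, its expected squared error is
$$2\operatorname{tr}\big(W(A^TA)^{-1}W^T\big).\tag{1}$$
Throughout, $a_1,\dots,a_m$ are the rows of $A$, with zero rows discarded. We identify the row space with $\mathbb R^d$ and take inverses there.

**Lewis weights.** For $P\succ0$ define
$$\Phi_A(P)=\sum_{l=1}^m\frac{a_la_l^T}{\sqrt{a_l^TP^{-1}a_l}}.$$
This map preserves the positive semidefinite order, and $\Phi_A(cP)=\sqrt c\,\Phi_A(P)$. It has a unique fixed point $M\succ0$, and iterating the map converges to it geometrically [11, 5]. We call $M$ the *Lewis matrix*. The numbers $\omega_l=(a_l^TM^{-1}a_l)^{1/2}$ are the $\ell_1$ *Lewis weights*, and they sum to $d$.

**Lemma 1.** *If $\Phi_A(P)\preceq\beta P$, then $M\preceq\beta^2P$. If $\Phi_A(P)\succeq\beta P$, then $M\succeq\beta^2P$.*

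*Proof.* Let $c$ be the least number with $M\preceq cP$. Then $M=\Phi_A(M)\preceq\sqrt c\,\Phi_A(P)\preceq\sqrt c\,\beta P$, so $c\le\sqrt c\,\beta$. The second claim follows in the same way from the greatest $c$ with $M\succeq cP$. ∎

**Losses.** A *loss* is a nonnegative convex function, or the indicator of the complement of a closed convex set that is symmetric about the origin. Examples are $\|Wz\|_2^2$, $\|Wz\|_\infty$ and $\mathbf 1\{\|Wz\|_\infty>T\}$. A loss composed with a linear map is again a loss.

**Standard inequalities.** We use four facts.

- **(F1)** For a loss $\ell$, the expectation $\mathbb E\,\ell(N(0,C))$ is nondecreasing in $C$. This follows from Jensen's inequality or from Anderson's [1].
- **(F2)** Suppose a smooth positive density $\nu$ on $(0,\infty)^m$ has $\partial_l\partial_j\log\nu\ge0$ for all $l\ne j$. Then $\mathbb E[FG]\le\mathbb EF\,\mathbb EG$ for all nonnegative $F$ and $G$ with $F$ coordinatewise nonincreasing and $G$ coordinatewise nondecreasing. This is the FKG inequality [10].
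- **(F3)** A linear functional $y$ of a vector with an even log-concave density is log-concave and satisfies $\mathbb Ey^2\le2(\mathbb E|y|)^2$. This follows from Prékopa's theorem and [3].
- **(F4)** Let $z$ have density proportional to $e^{-V}$, with $V$ Lipschitz and $\Sigma=\mathbb Ezz^T$ finite. Put $S=\nabla V(z)$ and $J=\mathbb ESS^T$. Integration by parts gives $\mathbb E[\varphi(z)S]=\mathbb E\nabla\varphi(z)$ for smooth $\varphi$ with bounded gradient. In particular $\mathbb EzS^T=I$. The second moment matrix of $S-\Sigma^{-1}z$ is therefore $J-\Sigma^{-1}$, so $\Sigma^{-1}\preceq J$.

## 3 Problem Formulation

### 3.1 Setting

There are $k$ analysts. Analyst $i$ has a workload $W_i$ and a budget $\epsilon_i=s_i\epsilon$, where the shares $s_i$ sum to 1. A selection step, such as HDMM [14], gives her a strategy $A_i$ with $\|A_i\|_1=1$ whose row space contains her queries. The *pooled strategy* $A$ of a collective stacks the matrices $\epsilon_iA_i$ of its members.

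The Independent Mechanism runs the Matrix Mechanism on each $\epsilon_iA_i$ separately. The 0-Waterfilling Mechanism adds together the rows of $A$ that point in the same direction, and runs the Matrix Mechanism on the resulting matrix $B$. Bucketing preserves a norm:
$$\|Bz\|_1=\|Az\|_1\quad\text{for all }z.\tag{2}$$

The analysis in [17] assumes that every column of every $A_i$ has norm exactly 1. In that case our description coincides with theirs. Otherwise, recalibrating to the realized sensitivity of $A$ would multiply the errors of Waterfilling and of our mechanism by the same factor.

### 3.2 Desiderata

Let $\mathrm{Err}_i$ be analyst $i$'s expected squared error. The desiderata of [17] are these:

- **Sharing Incentive:** $\mathrm{Err}_i$ is no larger in the collective than when $i$ runs the mechanism alone with budget $\epsilon_i$.
- **Non-Interference:** $\mathrm{Err}_i$ does not rise when another analyst joins and brings her budget.
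- **Adaptivity:** the strategy responds to the workloads.

**Example 1.** Alice wants the number of deaths under age 65, Bob wants the number at 65 or over, and Carol wants the total. Each has budget $1/3$ and uses the requested query as the strategy. Independent answers have error 18, and Waterfilling lowers this to 12 through least squares. It pools no budget, although the three queries span only two dimensions.

To express what is missing, let $\sigma_l$ be the root mean squared error of a mechanism's estimate of $a_l^Tx$. Measuring that row by itself gives $\sigma_l=\sqrt2$.

**Definition 1 (Full Pooling).** A mechanism satisfies Full Pooling if, for every set $T$ of rows of $A$,
$$\sum_{l\in T}\sigma_l\le\sqrt2\,\operatorname{rank}(T).$$

For a set of rows pointing in one direction, this is what a bucket provides. More generally, suppose some analysts ask one query each, have total budget $\epsilon_T$, and their queries span $r$ dimensions. Full Pooling bounds the budget-weighted average of their root mean squared errors by $\sqrt2\,r/\epsilon_T$. This is the error from splitting their budget among $r$ queries, however many analysts there are.

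### 3.3 Problem Statement

**Problem 1.** Design an adaptive, $\epsilon$-differentially private mechanism that satisfies the Sharing Incentive, Non-Interference and Full Pooling, and determine each analyst's error under it.

## 4 Existing Mechanisms

| Mechanism | Sharing Incentive | Non-Interference | Adaptivity | Full Pooling |
|---|---|---|---|---|
| Independent | ✓ | ✓ | ✓ | ✗ |
| Identity | ✓ | ✓ | ✗ | ✗ |
| 0-Waterfilling | ✓ | ✓ | ✓ | ✗ |
| $\tau$-Waterfilling, $\tau>0$ | ✗ | ✗ | ✓ | ✗ |
| Conditioned Waterfilling | ✓ | ✓ | ✓ | ✓ |

The Independent Mechanism fails Full Pooling on two equal queries. The Identity Mechanism, which always measures the full histogram, fails it on the total query. The next three examples concern Waterfilling, with $\epsilon=1$.

**Example 2 (exact buckets are fragile).** Analyst $i$ has share $1/k$, asks $q_i=(1,\theta_i)$ with $0<\theta_i<1$, and has strategy rows $q_i$ and $(0,1-\theta_i)$. If all $\theta_i$ are equal, each analyst has error 2. If they are distinct, then $e_1^TB^TBe_1=1/k$, and Cauchy–Schwarz gives
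$$\mathrm{Err}_i=2q_i^T(B^TB)^{-1}q_i\ge2k.$$
The rows $q_i/k$ have rank two, but their $\sigma_l$ sum to at least $\sqrt{2k}$. Full Pooling fails for $k>4$.

**Example 3 (approximate buckets are unsafe).** Fix $\tau>0$ and take $n\ge\max(3,2/\tau)$. Two analysts with equal shares ask $\pm1$ queries that differ in one coordinate, and use them as their strategies. The cosine similarity is $1-2/n$, so only the average of the two queries is measured. Neither query can be recovered from it, and the bias is unbounded over databases.

**Example 4 (the guarantees do not cover tails).** On nine cells, Alice has share $3/4$ and the identity strategy, and her workload includes the total. Alone, her error on the total is $\frac43\sum_{j=1}^9\xi_j$. Carol joins with share $1/4$ and measures the total, which changes this error to $\frac23\sum_{j=1}^9\xi_j+2\xi_0$. The variance halves. However, the probability of an error above $T$ goes from $O(T^8e^{-3T/4})$ to at least $\frac12e^{-T/2}$.

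## 5 The Conditioned Waterfilling Mechanism

Suppose two analysts measure the same query with budgets $\epsilon_1$ and $\epsilon_2$, and we condition their noises on being equal. The common value has density proportional to $e^{-\epsilon_1|z|}e^{-\epsilon_2|z|}$, which is Laplace noise for the pooled budget. Filling a bucket is therefore the same as conditioning on one linear relation.

Our mechanism conditions on all linear relations. In Example 1 it requires Alice's and Bob's answers to add up to Carol's. Each error then falls from 12 to 7.5, as Section 7 shows.

Let $\mu_A$ be the distribution on the row space of $A$ with density proportional to $e^{-\|Az\|_1}$. Let $\Pi_A$ be the orthogonal projection onto that space.

> **Algorithm 1: Conditioned Waterfilling**
>
> 1. *Select.* Compute $A_i$ from $W_i$ for each analyst.
> 2. *Collect.* Stack the matrices $\epsilon_iA_i$ into $A$.
> 3. *Measure.* Draw $z\sim\mu_A$ and set $\bar x=\Pi_Ax+z$.
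> 4. *Reconstruct.* Return $W_i\bar x$ to analyst $i$.

This is a $K$-norm mechanism [8]. By the triangle inequality, its privacy loss between $x$ and $x'$ is at most $\|A(x-x')\|_1$. For neighbors this is at most $\sum_i\epsilon_i=\epsilon$. The selection step makes it adaptive. By (2), it coincides with 0-Waterfilling when the rows of $B$ are linearly independent.

The noise does not depend on the data. It is a Gamma$(d+1)$ variable times a uniform point of $\{z:\|Az\|_1\le1\}$, and polynomial-time convex body samplers can approximate such a point [8]. Our statements concern the exact distribution.

**Theorem 1.** *Under Conditioned Waterfilling, the following hold for every analyst and every loss of her error vector.*

1. *Her expected loss does not increase when any set of analysts joins her collective.*
2. *Her expected loss is at most what it is under 0-Waterfilling, and at most what it is under the Independent Mechanism.*

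We first write $\mu_A$ as a mixture of Gaussians. We then show that appending rows only helps, and deduce the comparison with least squares. Lemmas 2 and 3 are essentially cases of Sellke's Theorems 2.7 and 2.10 [18]. We include short proofs, since Section 6 needs the same representation.

The Lévy density $\rho(t)=(2\pi)^{-1/2}t^{-3/2}e^{-1/(2t)}$ has Laplace transform $e^{-\sqrt{2s}}$. Hence $e^{-|y|}=\int_0^\infty e^{-ty^2/2}\rho(t)\,dt$. For $t\in(0,\infty)^m$ put
$$Q(t)=\sum_lt_la_la_l^T,\qquad C(t)=Q(t)^{-1}.$$
Applying the integral formula to each row shows that $z\sim\mu_A$ can be generated by
$$t\sim\nu_A(t)\propto\det Q(t)^{-1/2}\prod_l\rho(t_l),\qquad z\mid t\sim N(0,C(t)).\tag{3}$$

**Lemma 2.** *Let $A'$ be $A$ with rows appended, and let $z\sim\mu_A$ and $z'\sim\mu_{A'}$. Then $\mathbb E\,\ell(\Pi_Az')\le\mathbb E\,\ell(z)$ for every loss $\ell$.*

*Proof.* It suffices to append one row $a$. If $a$ is outside the row space of $A$, integrating $e^{-|a^Tz'|}$ over the new orthogonal coordinate gives a constant. Then $\Pi_Az'\sim\mu_A$.

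Otherwise apply (3) to $A'$, and let $u$ be the mixing variable of the new row. Since $\det(Q+uaa^T)=(1+u\,a^TCa)\det Q$, the old variables $t$ have density proportional to $\nu_A(t)G(t)$, where
$$G(t)=\int_0^\infty\big(1+u\,a^TC(t)a\big)^{-1/2}\rho(u)\,du.$$
The function $G$ is nondecreasing. By (F1), the function $F(t)=\mathbb E\,\ell(N(0,C(t)))$ is nonincreasing. For $l\neq j$ we have $\partial_l\partial_j\log\nu_A=\frac12(a_l^TCa_j)^2\ge0$.

The conditional covariance of $z'$ is $(Q+uaa^T)^{-1}\preceq C$. So (F1) and then (F2) give
$$\mathbb E\,\ell(z')\le\frac{\mathbb E_{\nu_A}[FG]}{\mathbb E_{\nu_A}G}\le\mathbb E_{\nu_A}F=\mathbb E\,\ell(z).\qquad∎$$

**Lemma 3.** *For every strategy $B$ and loss $\ell$, we have $\mathbb E_{z\sim\mu_B}\ell(z)\le\mathbb E\,\ell(B^+\xi)$.*

*Proof.* Let $B$ have $p$ rows, and let the columns of $U$ be an orthonormal basis of $\ker B^T$. The vector $\xi$ has law $\mu_{I_p}$. For $L>0$, append the rows of $LU^T$ to $I_p$, and let $y$ have the resulting law. Lemma 2 gives $\mathbb E\,\ell(B^+y)\le\mathbb E\,\ell(B^+\xi)$.

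Write $y=Bz+Uv/L$, so that $B^+y=z$. The pair $(z,v)$ has density proportional to
$$\exp\big(-\|Bz+Uv/L\|_1-\|v\|_1\big).$$
As $L\to\infty$ this converges to $e^{-\|Bz\|_1-\|v\|_1}$. For large $L$ it is dominated by $e^{-\|Bz\|_1-\|v\|_1/2}$, so the normalizing constants also converge. Fatou's lemma finishes the proof. ∎

*Proof of Theorem 1.* A member of the collective with pooled strategy $A$ has $W_i=W_i\Pi_A$, so part 1 is Lemma 2. By (2), $\mu_A=\mu_B$, so Lemma 3 gives the comparison with Waterfilling. For the Independent Mechanism, use part 1 to remove the other analysts and apply Lemma 3 to $\epsilon_iA_i$. ∎

**Corollary 1.** *Conditioned Waterfilling satisfies the Sharing Incentive and Non-Interference.*

**Theorem 2.** *Conditioned Waterfilling satisfies Full Pooling.*

*Proof.* By Lemma 2, deleting the rows outside $T$ can only increase $\sigma_l$ for $l\in T$. So assume that $T$ contains all rows. Apply (F4) with $V(z)=\|Az\|_1$. Since $z^T\nabla V=V$, taking the trace of $\mathbb EzS^T=I$ gives $\sum_l\mathbb E|a_l^Tz|=d$. By (F3), $\sigma_l\le\sqrt2\,\mathbb E|a_l^Tz|$. ∎

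The fragility in Example 2 also disappears. If all $\theta_i$ tend to a common value below 1, dominated convergence shows that every error tends to 2. Under 0-Waterfilling it stays at least $2k$ as long as the $\theta_i$ are distinct.

## 6 The Error of Each Analyst

Full Pooling bounds sums of errors over strategy queries. It does not say who receives the gain, or what happens to a workload reconstructed from many rows. For that we need a replacement for formula (1).

**Theorem 3.** *Let $A$ be any strategy, let $M$ be its Lewis matrix, and let $\Sigma$ be the covariance of $\mu_A$. Then*
$$M^{-1}\preceq\Sigma\preceq\frac{9\pi}8M^{-1}.$$
*Consequently every analyst has*
$$\operatorname{tr}(W_iM^{-1}W_i^T)\le\mathrm{Err}_i\le3.54\,\operatorname{tr}(W_iM^{-1}W_i^T).$$
*The constant 1 in the lower bound is best possible. The constant in the upper bound cannot be less than 2.*

Since $M=\sum_la_la_l^T/\omega_l$, conditioning effectively multiplies the precision of row $l$ by $1/\omega_l$. The more redundant a row is, the more it gains.

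We show that the inverse covariance and the Fisher information satisfy the Lewis equation as inequalities in opposite directions, and then apply Lemma 1. The upper bound comes from an exact identity. Expectations below refer to (3), so $\Sigma=\mathbb EC$. Put
$$r_l=a_l^TCa_l,\qquad\kappa=\frac4{3\sqrt{2\pi}}.$$

**Lemma 4.** *For every vector $v$,*
$$v^T\Sigma v=\kappa\sum_l\mathbb E\left[\frac{(v^TCa_l)^2}{\sqrt{r_l}}\right].$$

*Proof.* From $C=CQC$ we get
$$v^T\Sigma v=\sum_l\mathbb E\big[t_l(v^TCa_l)^2\big].\tag{4}$$
The Lévy density satisfies the classical size-biasing identity
$$t\rho(t)=\int_0^t\rho(t-u)\frac{du}{\sqrt{2\pi u}},$$
because both sides have Laplace transform $(2s)^{-1/2}e^{-\sqrt{2s}}$.

Insert this identity in coordinate $l$ of $\nu_A$, and shift $t_l$ by $u$. The shift multiplies $\det Q$ by $1+ur_l$. By Tonelli's theorem, every measurable $H\ge0$ therefore satisfies
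$$\mathbb E[t_lH(t)]=\mathbb E\int_0^\infty H(t+ue_l)\,(1+ur_l)^{-1/2}\frac{du}{\sqrt{2\pi u}}.$$
Take $H(t)=(v^TC(t)a_l)^2$. The Sherman–Morrison formula gives $C(t+ue_l)a_l=C(t)a_l/(1+ur_l)$. Hence
$$\mathbb E[t_lH]=\mathbb E\left[H\int_0^\infty(1+ur_l)^{-5/2}\frac{du}{\sqrt{2\pi u}}\right]=\kappa\,\mathbb E\left[\frac H{\sqrt{r_l}}\right],$$
where we used $\int_0^\infty s^{-1/2}(1+s)^{-5/2}ds=4/3$. Substituting in (4) proves the lemma. ∎

**Lemma 5.** $\Phi_A(\Sigma^{-1})\preceq\kappa^{-1}\Sigma^{-1}$.

*Proof.* Cauchy–Schwarz and then Jensen's inequality give
$$\mathbb E\left[\frac{(v^TCa_l)^2}{\sqrt{r_l}}\right]\ge\frac{(\mathbb E\,v^TCa_l)^2}{\mathbb E\sqrt{r_l}}\ge\frac{(v^T\Sigma a_l)^2}{\sqrt{a_l^T\Sigma a_l}}.$$
Summing over $l$ and using Lemma 4 gives $\Sigma\succeq\kappa\,\Sigma\,\Phi_A(\Sigma^{-1})\,\Sigma$. Multiply on both sides by $\Sigma^{-1}$. ∎

**Lemma 6.** *Let $S=\sum_l\operatorname{sgn}(a_l^Tz)\,a_l$ and $J=\mathbb ESS^T$. Then $J\preceq\Phi_A(J)$.*

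*Proof.* The vector $S$ is the gradient of $\|Az\|_1$ almost everywhere, so (F4) applies and $J\succ0$. Let $f_l$ be the density of $a_l^Tz$. It is positive and log-concave on $\mathbb R$, hence continuous. Apply (F4) to $\varphi(z)=\tanh(a_l^Tz/\eta)$ and let $\eta\downarrow0$. This gives
$$\mathbb E[\operatorname{sgn}(a_l^Tz)\,S]=2f_l(0)\,a_l.\tag{5}$$
Multiplying by $a_l^T$ on the right and summing over $l$ gives
$$J=\sum_l2f_l(0)\,a_la_l^T.$$

Now take the inner product of (5) with $J^{-1}a_l$. By Cauchy–Schwarz,
$$2f_l(0)\,a_l^TJ^{-1}a_l\le\big(\mathbb E(S^TJ^{-1}a_l)^2\big)^{1/2}=(a_l^TJ^{-1}a_l)^{1/2}.$$
So $2f_l(0)\le(a_l^TJ^{-1}a_l)^{-1/2}$. Substituting in the expression for $J$ proves the claim. ∎

*Proof of Theorem 3.* Lemmas 5 and 1 give $M\preceq\kappa^{-2}\Sigma^{-1}$. This is the upper bound, since $\kappa^{-2}=9\pi/8$. Lemmas 6 and 1 give $J\preceq M$, and (F4) gives $\Sigma^{-1}\preceq J$. This is the lower bound.

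For $A=I$ we have $M=I$ and $\Sigma=2I$, so the upper constant is at least 2.

For the lower constant, take the $2N$ rows $e_j$ and $e_0+e_j$, for $1\le j\le N$, in $\mathbb R^{N+1}$. By symmetry, all leverage scores $a_l^T(A^TA)^{-1}a_l$ equal $h=(N+1)/(2N)$. It follows that $M=A^TA/h$. A Schur complement gives $((A^TA)^{-1})_{00}=2/N$, so $(M^{-1})_{00}=(N+1)/N^2$.

Integrating out $z_1,\dots,z_N$ shows that $z_0$ has density proportional to $\big((1+|z_0|)e^{-|z_0|}\big)^N$. By Laplace's method, $\Sigma_{00}=(1+o(1))/N$. The ratio of $\Sigma_{00}$ to $(M^{-1})_{00}$ tends to 1. ∎

The uniform distribution on $\{z:\|Az\|_1\le1\}$ has covariance $\Sigma/((d+1)(d+2))$. Since $\sqrt{9\pi/8}<1.88$, this gives the geometric statement in Section 1.2.

### 6.1 Gains over Waterfilling

**Corollary 2.** *If every row of the bucketed strategy $B$ has leverage score at most $h$, then every analyst's error is at most $\frac{9\pi}{16}h$ times her error under 0-Waterfilling.*

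*Proof.* The hypothesis gives $\Phi_B(B^TB)\succeq h^{-1/2}B^TB$. By Lemma 1, the Lewis matrix of $B$ is at least $B^TB/h$. Apply Theorem 3 to $\mu_B=\mu_A$ and compare with (1). ∎

The next corollary shows that analysts with comparable strategies each get the benefit of their whole group's budget, even if they have no query in common.

**Corollary 3.** *Let $\Gamma$ be a group of analysts with total budget $\epsilon_\Gamma$. Suppose that some positive semidefinite $X$ satisfies $X\preceq A_j^TA_j\preceq\gamma X$ for all $j\in\Gamma$. Let $E_i$ be the Matrix Mechanism's error on $W_i$ when all of $\epsilon_\Gamma$ is spent on $A_i$. Then*
$$\mathrm{Err}_i\le\frac{9\pi}{16}\gamma^2E_i\quad\text{for every }i\in\Gamma,$$
*whatever the other analysts ask. In contrast, suppose $\Gamma$ consists of all $k$ analysts, the shares are equal, and no two rows of $A$ are parallel. Then 0-Waterfilling has error at least $(k/\gamma)E_i$ for every $i$.*

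*Proof.* By Theorem 1 we may remove the analysts outside $\Gamma$. The remaining strategies have a common row space. Put $G_j=A_j^TA_j$. Leverage scores are at most 1, so $\Phi_{A_j}(G_j)\succeq G_j$. Therefore
$$\Phi_A(X)=\sum_{j\in\Gamma}\epsilon_j\Phi_{A_j}(X)\succeq\sum_{j\in\Gamma}\epsilon_j\gamma^{-1/2}\Phi_{A_j}(G_j)\succeq\epsilon_\Gamma\gamma^{-1/2}X.$$
Lemma 1 gives $M\succeq\epsilon_\Gamma^2X/\gamma\succeq\epsilon_\Gamma^2G_i/\gamma^2$, and Theorem 3 gives the first claim. For the second, use (1) and
$$B^TB=(\epsilon/k)^2\sum_jG_j\preceq(\gamma\epsilon^2/k)\,G_i.\qquad∎$$

### 6.2 Optimality

Independent answering, 0-Waterfilling and Conditioned Waterfilling all have privacy loss at most $\|Av\|_1$ for every change $v$ to the data. They therefore remain valid under any notion of neighbor for which the strategies were calibrated.

Call an additive noise density $p$ on $\mathbb R^d$ *$A$-private* if it has this property, that is, if
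$$p(z+v)\le e^{\|Av\|_1}p(z)\quad\text{for all }z,v.$$
The Lewis matrix constrains every mechanism in this class.

**Theorem 4.** *Let an $A$-private noise have finite second moment matrix $\Sigma'$ and row errors $\sigma_l'$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $M^{1/2}\Sigma'M^{1/2}$.*

1. *We have $\frac1d\sum_j\lambda_j^{-1}\le1$. If the noise satisfies Full Pooling, then also $\frac1d\sum_j\sqrt{\lambda_j}\le\sqrt2$.*
2. *The row errors $\sigma_l$ of Conditioned Waterfilling satisfy*
$$\sum_l\frac{\omega_l}d\left(\frac{\sigma_l}{\sigma'_l}\right)^2\le\frac{9\pi}8.$$

*In particular, no $A$-private noise reduces the squared error of every strategy query by a factor greater than $9\pi/8$.*

*Proof.* Change coordinates so that $M=I$. Then $a_l=\omega_lu_l$ for unit vectors $u_l$, with $\sum_l\omega_lu_lu_l^T=I$ and $\sum_l\omega_l=d$. By Cauchy–Schwarz,
$$\|Av\|_1=\sum_l\omega_l|u_l^Tv|\le\sqrt d\,\|v\|_2.$$
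So $\log p$ is $\sqrt d$-Lipschitz, and (F4) gives $\operatorname{tr}\Sigma'^{-1}\le\mathbb E\|\nabla\log p\|_2^2\le d$. Under Full Pooling,
$$\operatorname{tr}\Sigma'^{1/2}=\sum_l\omega_l\,u_l^T\Sigma'^{1/2}u_l\le\sum_l\omega_l\sqrt{u_l^T\Sigma'u_l}=\sum_l\sigma_l'\le\sqrt2\,d.$$
This proves part 1. For part 2, Theorem 3 gives
$$\left(\frac{\sigma_l}{\sigma_l'}\right)^2\le\frac{9\pi/8}{u_l^T\Sigma'u_l}\le\frac{9\pi}8\,u_l^T\Sigma'^{-1}u_l.$$
Multiply by $\omega_l/d$, sum over $l$, and use $\operatorname{tr}\Sigma'^{-1}\le d$. ∎

Theorem 4 does not cover all $\epsilon$-differentially private mechanisms. One that exploits the particular neighbor relation, as the Identity and Utilitarian Mechanisms of [17] do, can be much more accurate on some instances.

## 7 Evaluation on Range Queries

We report no experiments. Instead we compute the errors exactly on a family that extends Example 1.

**Setup.** There are $N$ ordered age groups and one analyst for each of the $k=N(N+1)/2$ ranges. Each analyst has budget $1/k$ and uses her query as her strategy. The groups may contain any number of cells. This affects the Identity Mechanism but not the three mechanisms compared here.

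**Baselines.** In terms of the $N+1$ prefix sums, the queries are the edges of a complete graph. All leverage scores therefore equal $N/k$. Independent answering has error $2k^2$, and Waterfilling has error $2kN$. The Lewis estimate $\operatorname{tr}(W_iM^{-1}W_i^T)$ equals $N^2$.

**Conditioned Waterfilling.** Up to a common translation, the noises $\phi_0,\dots,\phi_N$ in the prefix sums have density proportional to $\exp(-\sum_{u<v}|\phi_u-\phi_v|/k)$. After sorting, the gaps $g_1,\dots,g_N$ are independent exponentials with rates $j(N+1-j)/k$.

For $j\le j'$, exactly $j(N+1-j')$ pairs straddle both gap $j$ and gap $j'$. The total error is therefore
$$2k^2\sum_{j\le j'}\frac1{(N+1-j)\,j'}=2k^2\sum_{\substack{a,b\le N\\a+b>N}}\frac1{ab}=2k^2\sum_{j=1}^N\frac1{j^2}.$$
The last step is an induction. Passing from $N-1$ to $N$ adds $N^{-2}+\frac2N\sum_{a<N}\frac1a$ to the middle sum, and removes $\sum_{a<N}\frac1{a(N-a)}=\frac2N\sum_{a<N}\frac1a$. By symmetry, each analyst has error $2k\sum_{j\le N}j^{-2}$.

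| $N$ | $k$ | Independent | 0-Waterfilling | Conditioned | Lewis estimate |
|---|---|---|---|---|---|
| 2 | 3 | 18 | 12 | 7.5 | 4 |
| 11 | 66 | 8,712 | 1,452 | 205.7 | 121 |
| 86 | 3,741 | 27,990,162 | 643,452 | 12,221 | 7,396 |

Every analyst improves on Waterfilling by a factor greater than $6N/\pi^2$. The ratio of her error to the Lewis estimate tends to $\pi^2/6$.

## 8 Related Work

The setting, the first three desiderata and Waterfilling are due to Pujol et al. [17]. Later multi-analyst work treats online arrivals [16] and analysts with different privilege levels [19].

Our noise belongs to the $K$-norm family of Hardt and Talwar [8]. Gong and Meng [7] and Liu, Sun, Zhou and Feng [13] condition privacy noise on constraints in order to respect invariants. Liu et al. compute the three-variable variance behind Example 1, and conjecture that conditioning beats projection for a single sum constraint. Neither paper concerns budget sharing or gives a general error formula.

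Correlation inequalities for Gaussian mixtures were developed by Eskenazis, Nayar and Tkocz [6], Barthe and Klartag [4], and Sellke [18], whose argument we follow in Lemma 2. These bound the conditioned noise from above by comparison with independent mixing variables. The resulting estimate $\Sigma\preceq2(A^TA)^{-1}$ can be loose by an unbounded factor, as Section 7 shows. Theorem 3 is accurate on every instance.

Lewis weights come from [11]. The fixed-point viewpoint behind Lemma 1 is that of Cohen and Peng [5]. Ball [2] and Milman [15] bound the isotropic constant of unit balls of subspaces of $L_1$, which controls the determinant of their covariance. We know of no earlier dimension-free comparison with the Lewis matrix in every direction, and that is what a guarantee for each analyst needs.

Jambulapati, Lee, Liu and Sidford [9] sparsify sums of norms using importance scores that specialize to $\mathbb E_{\mu_A}|a_l^Tz|$. Theorem 3 and (F3) show that these scores agree with the Lewis weights up to absolute constants.

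## 9 Future Work

We have not determined the best upper constant in Theorem 3. It lies between 2 and $9\pi/8$, and we conjecture that it is 2. Formula (1) would then be an upper bound with $M$ in place of $A^TA$.

The selection step could also be revisited. HDMM minimizes (1), whereas under conditioning an analyst's error is governed by $\operatorname{tr}(WM^{-1}W^T)$. Finally, our mechanism needs all workloads in advance. We do not know how much of Full Pooling survives when answers must be released online.

## 10 Conclusion

Filling a bucket amounts to conditioning Laplace noise on one linear relation. Conditioning on all relations makes every set of queries cost no more than its rank, preserves the guarantees to analysts, and leaves nobody worse off than under Waterfilling. The Lewis matrix of the pooled strategy determines each analyst's resulting error within a factor of $9\pi/8$.
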